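# Smoothness suffices for acceleration by extrapolation on compact Riemannian domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that restarted two-point extrapolation accelerates Riemannian gradient descent on infinitely differentiable functions with compact sublevel sets. With any retraction and the usual stepsize, the smallest gradient norm after $k$ steps is $O(k^{-2+\delta})$ for every $\delta>0$. No convexity, nondegeneracy, analyticity or Łojasiewicz inequality is assumed. The bound is uniform over functions with given derivative bounds. In this uniform sense, gradient descent cannot guarantee $O(k^{-1})$, and no choice of momentum parameters in $[0,1]$ can guarantee $O(k^{-2})$. We also give rates under finite smoothness and under Łojasiewicz and Polyak–Łojasiewicz inequalities. The constants depend on the dimension and the domain and are not explicit.

## 1 Introduction

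We study the problem
$$\min_{x\in\mathcal M} f(x),\tag{1}$$
for a smooth function $f$ on an $n$-dimensional Riemannian manifold $\mathcal M$. Many instances, such as eigenvector, Procrustes and subspace problems, are posed on compact manifolds. Every geodesically convex function on a compact connected manifold is constant, so a global theory for these problems has to do without convexity.

Han, Mishra, Jawanpuria and Gao [13], building on [28], proposed to accelerate Riemannian gradient descent (RGD) by taking signed weighted averages of its iterates. Their scheme works with general retractions and needs no strong convexity constant. They prove the accelerated rate in the limit where the initial point tends to a minimizer with positive definite Hessian.

This leaves open *whether extrapolation accelerates RGD from an arbitrary initial point when the objective is only known to be smooth*. We prove that it does, provided the initial sublevel set is compact. We use the recursive average of [13] with the fixed weights $(-1,2)$ in place of least-squares weights, and restart on a fixed schedule. The only input is the stepsize of RGD. Our contributions are the following.

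- For $f\in C^\infty$, the method reaches gradient norm $\epsilon$ in $O(\epsilon^{-1/2-\delta})$ steps, for every $\delta>0$. For $f\in C^{p+1}$ with $p\ge2$, the exponent is $\min\{\frac12+\frac{2n-1}{2p},\,\frac32+\frac1{2p}\}$, up to a squared logarithm (Theorem 2).

- If $f\in C^{p+1}$ satisfies a Łojasiewicz inequality with exponent $\frac12<\theta\le\frac p{p+1}$ at the limiting level, the iterates converge. Both classical rates of gradient descent are then squared (Theorem 3).

- If $f\in C^\infty$ satisfies a Polyak–Łojasiewicz (PL) inequality with constant $1/\kappa$, accuracy $\epsilon$ takes $O(\kappa^{1/2+\delta}+\sqrt\kappa\log^2\kappa\,\log(1/\epsilon))$ steps (Theorem 4).

- For momentum parameters in $[0,1]$, the exponent $\frac12$ is optimal. An excess of order $n/p$ is unavoidable when $p\ge n\ge2$ (Theorem 5).

All constants may depend on the manifold, the domain and bounds on the derivatives of $f$. The results describe what extrapolation achieves. They are not claims of optimal oracle complexity, since in fixed dimension one can save evaluations by fitting and minimizing local polynomial models.

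## 2 Related work on acceleration without convexity

Riemannian versions of Nesterov's method were developed for geodesically convex functions in [32, 2, 18]. On negatively curved spaces, acceleration fails when the domain grows with the condition number [12, 9]. Our domain is fixed, so those results do not apply.

For nonconvex functions with Lipschitz Hessian, momentum methods find an $\epsilon$-stationary point in about $\epsilon^{-7/4}$ steps [6, 22, 24, 15, 29], also on manifolds [8]. With Lipschitz third derivatives the exponent is $5/3$ [6]. These bounds are dimension-free. In that setting no deterministic first-order method has an exponent below $8/5$, however smooth $f$ is [7]. We show that in each fixed dimension, momentum keeps gaining from smoothness, down to the exponent $1/2$ familiar from convex optimization.

For semialgebraic functions, Josz, Lai and Li [16] prove that constant momentum gives gradient norm $O(1/k)$. Rates for inertial methods under Łojasiewicz inequalities, as in [21], have the same order as those for descent methods [3]. Under the PL inequality, acceleration is known locally [17] or with an additional aiming condition [14]. It is impossible in the dimension-free class with Lipschitz gradient [31]. A general smooth function satisfies none of these inequalities, and its bounded gradient trajectories need not converge [1].

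The closest algorithm to ours is that of Marumo and Takeda [24]. We take from it unit momentum, restarts from the best point, and the use of the trapezoidal rule in the analysis. Our schedule is modelled on [23]. Testing the equations of motion against a vector field is a classical way to prove instability in mechanics; see [26]. We obtain the fields from Lipschitz stratifications [25, 27, 11], which have also been applied to subgradient sequences [20]. The passage from polynomials to smooth functions follows Yomdin's approach to Sard's theorem [30].

## 3 Preliminaries

**Basic Riemannian geometry.** We fix a smooth retraction $\mathrm{Retr}:T\mathcal M\to\mathcal M$. Its local inverse $\mathrm{Retr}_x^{-1}(x')$ is defined for $(x,x')$ in a fixed neighbourhood of the diagonal. In a chart, uniformly on compact sets,
$$\mathrm{Retr}_x(u)=x+u+O(|u|^2),\qquad \mathrm{Retr}_x^{-1}(x')=x'-x+O(|x'-x|^2).\tag{2}$$
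We write $\|\cdot\|$ and $\mathrm{grad}f$ for the Riemannian norm and gradient. Their Euclidean counterparts in a chart are $|\cdot|$ and $\nabla f$. The open Euclidean ball is $B(x,r)$, and $B_r=B(0,r)$.

**Stratifications.** A stratification of a closed $d$-dimensional semialgebraic set $X\subset\mathbb R^N$ is a chain of closed semialgebraic sets
$$\emptyset=X^{-1}\subset X^0\subset\dots\subset X^d=X$$
in which each $\mathring X^j=X^j\setminus X^{j-1}$ is empty or a $j$-dimensional $C^1$ submanifold. Put $d_j(z)=\mathrm{dist}(z,X^j)$, with $d_{-1}=\infty$. A vector field $Z$ is *tangent to the strata* if $Z(z)\in T_z\mathring X^j$ for all $j$ and all $z\in\mathring X^j$.

We need two facts whose constants are uniform over a semialgebraic family. Both are essentially known. The appendix derives them in the form used here.

**Lemma 1** ([25, 27, 11]). *Consider a semialgebraic family of closed $d$-dimensional subsets of $\mathbb R^N$, each having an isolated point. There are a semialgebraic family of stratifications and a constant $C$ such that every member has the following property. For $j\ge1$, $q\in\mathring X^j$ and a unit vector $\xi\in T_q\mathring X^j$, there is a field $Z:\mathbb R^N\to\mathbb R^N$, tangent to the strata, with $Z(q)=\xi$ and Lipschitz constant at most $C/d_{j-1}(q)$.*

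**Lemma 2** (cf. [30, 19]). *Consider a semialgebraic family of pairs $(Y,Q)$, where $Y\subset\mathbb R^N$ and $Q$ is a polynomial of bounded degree. There is $M$ such that every member has the following property. If $Y$ lies in a ball of radius $r$, and $|(Q\circ\gamma)'|\le\sigma|\gamma'|$ for all $C^1$ curves $\gamma$ in $Y$, then $Q(Y)$ is covered by $M$ intervals of length $2N\sigma r$.*

## 4 Restarted Riemannian extrapolation

A *run* of length $t$ from $x_0$ sets $y_0=x_0$ and computes
$$x_{j+1}=\mathrm{Retr}_{y_j}\big(-\eta\,\mathrm{grad}f(y_j)\big),\qquad y_{j+1}=\mathrm{Retr}_{x_j}\big(2\,\mathrm{Retr}_{x_j}^{-1}(x_{j+1})\big)\tag{3}$$
until it reaches $x_t$. The second formula is the recursive average of [13] with weights $(-1,2)$. The run is interrupted if the inverse retraction is undefined. In either case it returns an iterate $x_j$ of least function value, and the next run starts there. We call the starting points of runs *restart points*.

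> **Algorithm 1** (RGD with restarted extrapolation)
>
> **Input:** an initial point and a stepsize $\eta$.
>
> A *block of level* $0$ is a run of length $1$.
>
> A *block of level* $i\ge1$ is two blocks of level $i-1$, followed by a run of length $3^i$.
>
> For each *epoch* $i=0,1,2,\dots$, and for $l=0,\dots,i$ in this order, perform $\lceil 3^{i-l}/(l+1)^2\rceil$ blocks of level $l$.

We charge an interrupted run its full length, and write $z_k$ for the latest restart point after $k$ steps.

A block of level $i$ has $3^{i+1}-2^{i+1}$ steps. It begins with a block of each lower level, and it contains $2^h$ disjoint blocks of level $i-h$ for $h\le i$. Epoch $i$ has between $3^i$ and $10\cdot3^i$ steps.

**Computational cost.** A step uses one gradient, one function value, two retractions and one inverse retraction. The method stores a fixed number of points. It needs no vector transport and no linear solve for the weights.

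## 5 Convergence acceleration for Riemannian gradient descent

Fix a compact set $\mathcal X\subset\mathcal M$, a relatively compact open set $\mathcal U\supset\mathcal X$, an integer $p\ge2$ and a number $L>0$. The following assumptions hold throughout Sections 5 and 6.

**Assumption 1.** The function $f$ is $C^{p+1}$, and its covariant derivatives of orders $0,\dots,p+1$ are bounded by $L$ on $\mathcal U$. The sublevel set of the initial point lies in $\mathcal X$.

**Assumption 2.** For all $y\in\mathcal U$,
$$f\big(\mathrm{Retr}_y(-\eta\,\mathrm{grad}f(y))\big)\le f(y)-\tfrac\eta2\|\mathrm{grad}f(y)\|^2.$$

Assumption 2 is the usual stepsize condition for RGD [5], and holds for all small $\eta$. Below, $c$ and $C$ denote positive constants that depend only on $\mathcal M,\mathrm{Retr},\mathcal X,\mathcal U,p,L,\eta$, unless stated otherwise.

We fix finitely many charts with domains in $\mathcal U$ whose images contain $\overline{B_4}$, such that the preimages of $B_1$ cover $\mathcal X$. Lemmas 3–6 are stated in one such chart.

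**Estimates for a single run.** A run that lowers $f$ only a little moves slowly. It also cannot follow a Lipschitz vector field along which $f$ changes quickly.

**Lemma 3.** *There is $c_0>0$ with the following property. Suppose that a run of length $t$ from $x_0\in B_2$ lowers $f$ by $D$, where $t\sqrt D\le c_0$.*

*(a) The run is not interrupted. All its points lie within $Ct\sqrt D$ of $x_0$, and $|f(y_j)-f(x_0)|\le CD$ for $j<t$.*

*(b) If $V$ is an $\ell$-Lipschitz vector field on $\{y_0,\dots,y_{t-1}\}$ with $|V|\le2$, then*
$$\min_{j<t}\nabla f(y_j)\cdot V(y_j)\le C\Big(\frac{\sqrt D}{t}+(1+\ell)D\Big).$$

For a convex function one would take $V(y)$ proportional to $y-x^*$. In general we construct $V$ from a Taylor polynomial of $f$. A suitable field does not exist near every point, and the main task is to show that the shorter runs in a block cross the exceptional places quickly.

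**From the objective to a semialgebraic set.** Let $P$ be a polynomial of degree at most $p$ and let $m>0$. In $\mathbb R^{n+2}$, with coordinates $(x,w,\tau)$, set
$$H=\{w=0\},\qquad \Gamma=\{w=P(x)-m\tau\},\qquad X=H\cup\Gamma\cup\{(0,1,P(0)/m)\}.$$
The last point is isolated in $X$. We stratify these sets by Lemma 1, with $(P,m)$ as the parameter.

The *lift* of $x$ is $\hat x=(x,0,P(x)/m)\in H\cap\Gamma$. The *slope* at $q\in\mathring X^j$ is the largest $\tau$-component of a vector of norm at most one in $T_q\mathring X^j$.

Let $\Omega\subset B_2$ be a ball on which
$$|\nabla f-\nabla P|\le\omega m.\tag{4}$$
Here $\omega\le1/8$ is a small constant, chosen last. None of the other constants depends on it.

For a block of level $i$ that starts at $x$ and ends at $x^+$, define its *radius* and *gain* by
$$r=9^im,\qquad g=\frac{f(x)-f(x^+)}m.$$
The block is *admissible* if $B(x,r)\subset\Omega$ and $|\nabla f|\ge m$ at all its restart points in $\Omega$. By Assumption 2, the first step of an admissible block already gives
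$$g\ge c_*m\tag{5}$$
for a constant $c_*>0$. Our aim is to prove $g\ge cr$.

**Lemma 4.** *There is $c_1\in(0,1/8]$ such that an admissible block with $g\le c_1r$ stays in $B(x,r/4)$, and all its runs satisfy the hypothesis of Lemma 3. The lifts of its restart points lie in $B(\hat x,r/2)$.*

**Gain from steep strata.** Near a stratum of large slope, and far from the lower strata, the last run of the block makes the required progress.

**Lemma 5.** *For each $\sigma\in(0,1]$ there are $K\ge2$ and $c>0$, depending on $\sigma$, such that the following holds when $\omega\le\sigma/12$. Suppose that an admissible block has $d_{j-1}(\hat x)\ge Kr$, and that some $q\in X^j\cap B(\hat x,r)$ has slope at least $\sigma$. Then $g\ge cr$.*

**Gain across flat strata.** A stratum of small slope meets only a few short intervals of function values. We use this to prove the following statement by descending induction on $j=n,\dots,0$:

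$(A_j)$ *There is $c^{(j)}\in(0,1]$ such that, for all small enough $\omega$, every admissible block has $g\ge c^{(j)}\min\{r,d_{j-1}(\hat x)\}$.*

**Lemma 6.** *Let $0\le j<n$ and assume $(A_{j+1})$. There are $\sigma\in(0,1]$ and $c>0$ such that the following holds for all small enough $\omega$. Suppose that, for an admissible block, $B(\hat x,r)$ misses $X^{j-1}$ and all slopes on $X^j\cap B(\hat x,r)$ are at most $\sigma$. Then $g\ge cr$.*

Combining Lemmas 5 and 6 gives our main estimate.

**Theorem 1** (Decrease over a block). *Under Assumptions 1 and 2, suppose that a block of level $i$ starts at $x\in\mathcal X$, ends at $x^+$, and has $\|\mathrm{grad}f\|\ge m$ at all its restart points. Then*
$$f(x)-f(x^+)\ge c\,\min\{9^im^2,\ m^{(p+1)/p}\}.$$

**Remark 1.** The block has about $T=3^i$ steps. The first term is the decrease that RGD guarantees after $T^2$ steps. The second is the decrease guaranteed by one step of a regularized $p$-th order method [4].

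**Global rate.** It remains to count the blocks. Put $\nu=\min\{n,p+1\}$.

**Lemma 7.** *Let $0<\epsilon\le1$ and $9^l\ge\epsilon^{-(p-1)/p}$. At most $C\epsilon^{-\nu/p}$ disjoint blocks of level $l$ performed by Algorithm 1 have $\|\mathrm{grad}f\|\ge\epsilon$ at all their restart points.*

**Theorem 2** (Acceleration for smooth functions). *Under Assumptions 1 and 2, for every $\epsilon\in(0,1]$, Algorithm 1 reaches a restart point with $\|\mathrm{grad}f\|<\epsilon$ within*
$$C\,\epsilon^{-\frac12-\frac{2\nu-1}{2p}}\log^2(2/\epsilon)$$
*steps. If moreover $f\in C^\infty$, then for every $\delta>0$ and all $k\ge1$,*
$$\min_{j\le k}\|\mathrm{grad}f(z_j)\|\le C_\delta\,k^{-2+\delta}.$$
*The constant $C_\delta$ depends on $f$ only through bounds on finitely many of its derivatives on $\mathcal U$.*

**Remark 2.** In every dimension the exponent is at most $\frac32+\frac1{2p}$. For $p=2$ and $p=3$ these are the known values $7/4$ and $5/3$. The algorithm is not told $p$ or $\epsilon$.

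## 6 Convergence under gradient domination

Theorem 1 converts any lower bound on the gradient into a rate. We begin with degenerate critical points, which the analysis of [13] does not cover. The values $f(z_k)$ decrease to a limit $f_\infty$.

**Theorem 3** (Squared Łojasiewicz rates). *Under Assumptions 1 and 2, let $\frac12<\theta\le\frac p{p+1}$. Suppose that for some $a,\Delta_*>0$,*
$$\|\mathrm{grad}f(x)\|\ge a\,(f(x)-f_\infty)^\theta\quad\text{for all }x\in\mathcal X\text{ with }0<f(x)-f_\infty<\Delta_*.$$
*Then $z_k$ converges to a critical point $x^*$, and*
$$f(z_k)-f(x^*)=O\big(k^{-\frac2{2\theta-1}}\big),\qquad d(z_k,x^*)=O\big(k^{-\frac{2(1-\theta)}{2\theta-1}}\big).$$
*The implied constants may depend on $f$ and on the trajectory.*

**Remark 3.** The classical exponents [3] are exactly half of these, and gradient descent attains them on $f(x)=x^{2q}$ with $q\ge2$. The limit $x^*$ need not be isolated or a minimizer. For $f\in C^\infty$, every $\theta\in(\frac12,1)$ is allowed. For analytic $f$, the hypothesis holds with some such $\theta$, by Łojasiewicz's inequality and compactness.

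At $\theta=\frac12$ the relevant quantity is the condition number. Let $f^*=\min f$.

**Theorem 4** (Acceleration under the PL inequality). *Under Assumptions 1 and 2, suppose that $\|\mathrm{grad}f\|^2\ge\frac2\kappa(f-f^*)$ on the initial sublevel set, where $\kappa\ge2$. Then, for $\epsilon\in(0,1]$, we have $f(z_k)-f^*\le\epsilon$ once*
$$k\ge C\Big(\kappa^{\frac12+\frac{\nu}{2(p+\nu-1)}}+\sqrt\kappa\,\log\frac2\epsilon\Big)\log^2\kappa .$$
*The constant $C$ does not depend on $\kappa$.*

The first exponent is at most $\frac34+\frac1{4p}$ in every dimension. It tends to $\frac12$ as $p\to\infty$ with $n$ fixed.

## 7 Lower bounds for two-point extrapolation

Consider the flat torus $(\mathbb R/2\pi\mathbb Z)^n$ with $\eta=1$. A *momentum method* starts with $v_0=0$ and iterates
$$y_k=x_k+\beta_kv_k,\qquad v_{k+1}=\beta_kv_k-\nabla f(y_k),\qquad x_{k+1}=x_k+v_{k+1}.$$
The parameters $\beta_k\in[0,1]$ may be chosen with full knowledge of $f$. Before any step, the method may replace $(x_k,v_k)$ by $(x_j,0)$ for some $j\le k$. This includes gradient descent, Nesterov's method and the iteration of Algorithm 1.

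For an integer $N$, put $\varphi_1(x)=x^{(1)}$ and $\varphi_i(x)=x^{(i)}-Nx^{(i-1)}$ for $2\le i\le n$. We use a periodic version of Nesterov's Chebyshev–Rosenbrock function,
$$f_{N,a}(x)=a\sum_{i=1}^n\big(1-\cos\varphi_i(x)\big).$$

**Theorem 5.** *Let $N$ be large in terms of $n$, let $0<a\le N^{-3}$, and start from $x_0=\frac12(1,N,\dots,N^{n-1})$. Every momentum method has $|\nabla f_{N,a}|\ge a/(8N^{n-1})$ at $x_k$ and $y_k$ for all $k\le N^{n-1}/(4\sqrt a)$. For gradient descent this holds for all $k\le N^{2(n-1)}/(16a)$. Consequently:*

*(i) For each $p\ge2$, there is a family bounded in $C^{p+1}$ on which momentum methods need at least $c\,\epsilon^{-\frac12-\frac{n-1}{2(p+n)}}$ steps, in the worst case, to reach a small gradient norm $\epsilon$.*

*(ii) For $n\ge2$, there is a family bounded in every $C^{p+1}$ on which no momentum method has a uniform $O(k^{-2})$ bound for the smallest gradient norm. On this family, gradient descent has no uniform $O(k^{-1})$ bound.*

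## 8 Concluding remarks and perspectives

On a compact domain, smoothness alone gives extrapolation a nearly quadratic advantage over the worst case of gradient descent. The geometry of the manifold and the choice of retraction affect the constants but not the exponents.

Three questions remain. First, for $p\ge n$ we place the excess over the exponent $\frac12$ between $\frac{n-1}{2(p+n)}$ and $\frac{2n-1}{2p}$, but we do not determine it. Second, the constants come from a stratification theorem and may be very large, so we make no claim about running times at practical accuracies. Third, we do not know whether the least-squares weights of [13] admit a similar global guarantee.

## Appendix A. Main proofs

### A.1 Proof of Lemma 1

Let $\Pi_z$ be the orthogonal projection onto the tangent space of the stratum through $z$. An isolated point must lie in $X^0$, so $d_0<\infty$.

For $z_0\in\mathring X^j$ with $j\ge1$, put $e_0=j$. Let $e_1>\dots>e_k=0$ be the indices $e<j$ with $d_{e-1}(z_0)\ge8d_e(z_0)$. Let $z_l$ be a point of $X^{e_l}$ nearest to $z_0$; it lies in $\mathring X^{e_l}$.

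We use the theorem of Halupczok and Yin [11, Theorem 1.3.5, with $c=2$ in Definition 1.3.3(1)]. It gives a semialgebraic family of stratifications, and one constant $C$ for the whole family, such that all these chains satisfy
$$\|(I-\Pi_{z_0})\Pi_{z_1}\cdots\Pi_{z_l}\|\le \frac{C|z_0-z_1|}{d_{e_l-1}(z_0)}\qquad(1\le l\le k),\tag{6}$$
$$\|(\Pi_{z_0}-\Pi_{z'})\Pi_{z_1}\cdots\Pi_{z_l}\|\le \frac{C|z_0-z'|}{d_{e_l-1}(z_0)}\qquad(0\le l\le k).\tag{7}$$
In (7), $z'$ is any point of $\mathring X^j$ with $|z_0-z'|\le d_{j-1}(z_0)/4$.

We repeat the extension argument of [25, 27] to check that its constants are uniform. Let $v:\mathbb R^N\to\mathbb R^N$ be $\ell$-Lipschitz and tangent to the strata on $X^{j-1}$. We claim that $z\mapsto\Pi_zv(z)$ is $C\ell$-Lipschitz on $X^j$.

The choice of indices gives, for $0\le l<k$,
$$|z_l-z_{l+1}|\le2d_{e_{l+1}}(z_0)\le2\cdot8^Nd_{e_l-1}(z_0).$$
We have $v(z_l)=\Pi_{z_l}v(z_l)$ for $l\ge1$, and $v(z_k)=0$. Telescoping gives
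$$v(z_0)=\sum_{l=0}^{k-1}\Pi_{z_1}\cdots\Pi_{z_l}\big(v(z_l)-v(z_{l+1})\big).$$
Applying (6) and (7) term by term, we obtain
$$|(I-\Pi_{z_0})v(z_0)|\le C\ell\,d_{j-1}(z_0),\qquad |(\Pi_{z_0}-\Pi_{z'})v(z_0)|\le C\ell\,|z_0-z'|.$$
The first bound also holds trivially on $X^{j-1}$. For distinct $z,z'\in X^j$ with $4|z-z'|\le\max\{d_{j-1}(z),d_{j-1}(z')\}$, the second bound proves the claim. For all other pairs the first bound proves it.

Now start with $v(z)=\xi\,d_{j-1}(z)/d_{j-1}(q)$, which vanishes on $X^{j-1}$. Replace it by $\Pi_zv(z)$ on $X^j$ and extend to $\mathbb R^N$ by Kirszbraun's theorem. Repeat for $j+1,\dots,d$. The value at $q$ remains $\xi$. ∎

### A.2 Proof of Lemma 2

By semialgebraic choice, there is a curve $\gamma:Q(Y)\to Y$ with $Q(\gamma(t))=t$, depending semialgebraically on the parameters. By the monotonicity and uniform finiteness theorems [10], $Q(Y)$ splits into at most $M$ points and open intervals, with $M$ independent of the parameters. On each interval, $\gamma$ is $C^1$ and has monotone coordinates. Its length there is at most $2Nr$, while $1\le\sigma|\gamma'|$. So the interval has length at most $2N\sigma r$. ∎

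### A.3 Proof of Lemma 3

Let $G(y)$ be the matrix of the metric. Put $v_0=0$, $v_j=x_j-x_{j-1}$ and $u_j=\eta\,G(y_j)^{-1}\nabla f(y_j)$. If $D=0$, Assumption 2 gives $u_0=0$. The run is then constant and the claims hold.

Otherwise let $b=A\sqrt D$. We choose $A\ge1$ below, and then $c_0$ small in terms of $A$. Until $A$ is fixed, all implied constants are independent of it.

Fix $j<t$. Assume inductively that $x_0,\dots,x_j$ are defined, that $|v_l|\le b$ for $l\le j$, and that $|u_l|\le b$ for $l<j$. Since $tb\le Ac_0$ is small, the points $x_l,y_l$ with $l\le j$ are defined, lie in $B_3$, and are within $O(tb)$ of $x_0$.

We also have $|u_j|=O(b)$. For $j=0$ this follows from Assumption 2, and for $j\ge1$ from $|y_j-y_{j-1}|=O(b)$. So $x_{j+1}$ lies in the chart. By (2),
$$v_{l+1}=v_l-u_l+O(b^2)\quad(l\le j),\qquad y_{l+1}-y_l=v_{l+1}-u_l+O(b^2)\quad(l<j).\tag{8}$$

Using the norm at $y_l$, define
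$$E_l=\eta f(y_l)-\tfrac12\|u_l\|^2+\tfrac14\|v_l\|^2+\tfrac14\|v_l-u_l\|^2 .$$
Fix $l<j$ and abbreviate $u=u_l$, $u'=u_{l+1}$, $v=v_{l+1}$. Replacing the metric at $y_{l+1}$ by the metric at $y_l$ changes each quadratic term by $O(b^3)$. The third derivatives of $f$ are bounded, so the trapezoidal rule and (8) give
$$\eta f(y_{l+1})-\eta f(y_l)=\tfrac12\langle u+u',v-u\rangle+O(b^3).$$
Using (8) again,
$$\begin{aligned}E_{l+1}-E_l&=\tfrac12\langle u+u',v-u\rangle+\tfrac12\|u\|^2-\tfrac12\|u'\|^2+\tfrac14\|v-u'\|^2-\tfrac14\|v+u\|^2+O(b^3)\\&=-\tfrac14\|u+u'\|^2+O(b^3).\end{aligned}$$

Now $E_0\le\eta f(x_0)$ and $tb^3\le A^3c_0D\le D$. Hence $E_j\le\eta f(x_0)+CD$. On the other hand, Assumption 2 gives
$$\eta f(y_j)-\tfrac12\|u_j\|^2\ge\eta f(x_{j+1})\ge\eta f(x_0)-\eta D.\tag{9}$$
It follows that $\|v_j\|^2+\|v_j-u_j\|^2\le CD$. Since $b^2\le A^2c_0\sqrt D\le\sqrt D$, (8) yields $|u_j|,|v_{j+1}|\le C'\sqrt D$, with $C'$ independent of $A$. Taking $A=\max\{1,C'\}$ closes the induction.

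The lower bound on $f(y_j)$ is (9). The upper bound follows from $\eta f(y_j)\le E_j+\frac12\|u_j\|^2$. This proves (a).

For (b), put $W_j=G(y_j)V(y_j)$. Then $|W_j|\le C$ and $|W_j-W_{j-1}|\le C(1+\ell)b$. By (8) and summation by parts,
$$\eta\sum_{j<t}\nabla f(y_j)\cdot V(y_j)=\sum_{j<t}u_j\cdot W_j=-v_t\cdot W_{t-1}+\sum_{j=1}^{t-1}v_j\cdot(W_j-W_{j-1})+O(tb^2).$$
The right side is at most $Cb+Ct(1+\ell)b^2$. Divide by $\eta t$. ∎

### A.4 Proof of Lemma 4

Admissibility gives $r\le2$. Each run of the block has $t\le3^i$ and $D\le mg$. Hence $t\sqrt D\le\sqrt{rg}\le2\sqrt{c_1}\le c_0$ for small $c_1$.

The lengths of the runs sum to at most $3^{i+1}$. Applying Lemma 3(a) to the runs in order, we see that all points stay within $C\sqrt{c_1}\,r<r/4$ of $x$. In particular, each run starts in $B_2$.

For a restart point $x'$, (4) gives $|P(x')-P(x)|/m\le g+\omega r\le r/4$. So $|\hat x'-\hat x|<r/2$. ∎

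### A.5 Proof of Lemma 5

We may assume $g\le c_1r$. We have $q\in\mathring X^j$, and $j\ge1$ because the slope at $q$ is positive. Choose a unit vector $\xi\in T_q\mathring X^j$ with $\xi_\tau\ge\sigma$. Lemma 1 gives a field $Z=(Z_x,Z_w,Z_\tau)$ with $Z(q)=\xi$ and Lipschitz constant at most $C/((K-1)r)$.

Near a point of $H\setminus\Gamma$, the set $X$ coincides with $H$, so $Z$ is tangent to $H$ there. Such points are dense in $H$. The same argument applies to $\Gamma$. By continuity,
$$Z_w=0\ \text{ on }H,\qquad Z_w=\nabla P\cdot Z_x-mZ_\tau\ \text{ on }\Gamma.\tag{10}$$

For $y\in B(x,r)$ define
$$\iota(y)=\big(y,\ P(y)-P(x),\ P(x)/m\big)\in\Gamma,\qquad V(y)=Z_x(\iota(y)).$$
Since $m\le|\nabla f(x)|\le C$, (4) shows that $\iota$ is $C$-Lipschitz. Also $\iota(x)=\hat x$, so $|\iota(y)-q|\le Cr$. Take $K$ so large that $Z$ is $(1/r)$-Lipschitz and $|Z(\iota(y))-\xi|\le\sigma/2$. Then $|V|\le2$ and $V$ is $(C/r)$-Lipschitz.

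The distance from $\iota(y)$ to $H$ is $|P(y)-P(x)|$. Therefore (10) gives
$$\nabla P(y)\cdot V(y)\ge\frac{m\sigma}2-\frac{|P(y)-P(x)|}r .$$
By (4), replacing $P$ by $f$ on both sides costs at most $3\omega m\le m\sigma/4$. Thus
$$\nabla f(y)\cdot V(y)\ge\frac{m\sigma}4-\frac{|f(y)-f(x)|}r .$$

The last run of the block has length $3^i$ and lowers $f$ by at most $mg$. By Lemmas 4 and 3(a), its points $y_l$ lie in $B(x,r)$ and satisfy $|f(y_l)-f(x)|\le Cmg$. Lemma 3(b), together with $r\le2$, gives
$$\frac{m\sigma}4\le C\Big(\frac{\sqrt{mg}}{3^i}+\frac{mg}r\Big)=Cm\Big(\sqrt{\frac gr}+\frac gr\Big).$$
Hence $g\ge c\sigma^2r$. ∎

### A.6 Proof of Lemma 6

Write $c'=c^{(j+1)}$. Let $M\ge1$ be the constant of Lemma 2 for the function $\tau$ on the sets $X^j\cap B(z,r)$, with parameters $(P,m,z,r)$. Choose $h\ge1$ with
$$2^h\log(1+c'/3)>2M\log(1+9^h).\tag{11}$$
Set $c=\min\{c_1,\,c_*9^{-h},\,c'9^{-h}\}$ and $\sigma=c\,9^{-h}/(4(n+2))$. Let $\omega\le c\,9^{-h}/2$ be small enough for $(A_{j+1})$.

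We use induction on the level $i$. If $i<h$, then (5) gives $g\ge cr$. Let $i\ge h$ and suppose that $g<cr$. Put $\alpha=c\,9^{-h}r$.

Consider one of the $2^h$ sub-blocks of level $i-h$, with starting point $x'$, radius $r'=9^{-h}r$ and gain $g'$. By Lemma 4 it is admissible, and $B(\hat x',r')\subset B(\hat x,r)$. The induction hypothesis therefore applies and gives
$$g'\ge\alpha.\tag{12}$$

By Lemma 2, the values of $\tau$ on $X^j\cap B(\hat x,r)$ lie within $\alpha/2$ of a nonempty set of at most $M$ numbers. Translate that set by $(f(x)-P(x))/m$, and let $\lambda(s)$ be the distance from $s$ to the translated set. By (4), the values of $(f-P)/m$ at $x$ and $x'$ differ by at most $\omega r\le\alpha/2$. Points outside $B(\hat x,r)$ are at distance at least $r/2$ from $\hat x'$. So, with $s'=f(x')/m$,
$$d_j(\hat x')\ge\min\{r/2,\ \lambda(s')-\alpha\}.$$

Statement $(A_{j+1})$ now gives $g'\ge c'\min\{r',\lambda(s')-\alpha\}$. Since $g'\le g<cr\le c'r'$, this forces $g'\ge c'(\lambda(s')-\alpha)$. Adding twice (12), we get
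$$g'\ge\tfrac{c'}3\big(\lambda(s')+\alpha\big).$$
The function $\lambda$ is $1$-Lipschitz, so
$$\int_{s'-g'}^{s'}\frac{ds}{\lambda(s)+\alpha}\ge\log\Big(1+\frac{g'}{\lambda(s')+\alpha}\Big)\ge\log(1+c'/3).$$

Because $f$ is nonincreasing along restart points, the $2^h$ intervals $(s'-g',s')$ are disjoint. They lie in one interval of length $g<cr$. The integral over that interval is at most
$$2M\log(1+cr/\alpha)=2M\log(1+9^h).$$
This contradicts (11). ∎

### A.7 Proof of Theorem 1

*Reduction.* To prove $(A_j)$, it suffices to find $K$ and $c$ such that $g\ge cr$ for admissible blocks with $d_{j-1}(\hat x)\ge Kr$.

Indeed, take any admissible block of level $i$ and let $d=d_{j-1}(\hat x)$. If $d<Km$, then (5) gives $g\ge c_*d/K$. Otherwise take the largest $i'\le i$ with $K9^{i'}m\le d$. The initial sub-block of level $i'$ is admissible, so $g\ge c\min\{r,d/(9K)\}$.

*The case $j=n$.* The hypersurfaces $H$ and $\Gamma$ are transverse, because $m>0$. Thus $X$ is not an $(n+1)$-dimensional submanifold near any point of $H\cap\Gamma$, and so $H\cap\Gamma\subset X^n$.

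If $d_{n-1}(\hat x)>0$, then $T_{\hat x}\mathring X^n$ contains the tangent space of $H\cap\Gamma$. The latter consists of the vectors $(e,0,\nabla P(x)\cdot e/m)$. By (4), $|\nabla P(x)|\ge m/2$, so the slope at $\hat x$ is at least $1/\sqrt5$. Lemma 5 with $q=\hat x$ gives $(A_n)$.

*From $j+1$ to $j$.* Take $\sigma$ from Lemma 6, and then $K$ from Lemma 5. If $d_{j-1}(\hat x)\ge Kr$, one of these two lemmas applies. This gives $(A_j)$.

After $n$ steps we obtain $(A_0)$, having imposed finitely many upper bounds on $\omega$. Fix such an $\omega$. Since $d_{-1}=\infty$, every admissible block has $g\ge cr$.

*Conclusion.* Choose a chart with $x\in B_1$. After multiplying $m$ by a constant, we have $|\nabla f|\ge m$ at all restart points in $B_2$. In particular $m\le C$.

Let $P$ be the Taylor polynomial of $f$ of degree $p$ at $x$. On $B(x,R)$ with $R\le1$, we have $|\nabla f-\nabla P|\le CR^p$. So (4) holds on $\Omega=B(x,R)$, where $R=c_2m^{1/p}\le1$ and $c_2$ is a small constant.

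If $m>R$, the first step lowers $f$ by at least $c_*m^2\ge c_*mR$. Otherwise take the largest $i'\le i$ with $9^{i'}m\le R$. The initial sub-block of level $i'$ is admissible, and it lowers $f$ by at least $cm\min\{9^im,R/9\}$. ∎

### A.8 Proof of Lemma 7

For $0<m\le1$, let
$$S_m=\{f(x):x\in\mathcal X,\ \|\mathrm{grad}f(x)\|\le2m\}.$$
We first show, following [30], that $S_m$ is covered by $Cm^{-\nu/p}$ intervals of length $m^{(p+1)/p}$.

If $\nu=p+1$, this holds because $|f|\le L$. If $\nu=n$, cover $B_1$ in each chart by $Cm^{-n/p}$ balls of radius $m^{1/p}$. On each ball, the Taylor polynomial $P$ at its centre satisfies $|\nabla f-\nabla P|\le Cm$ and $|f-P|\le Cm^{(p+1)/p}$. Apply Lemma 2 to $P$ on the part of the ball where $|\nabla P|\le Cm$. Each ball then contributes a bounded number of intervals.

Now classify the blocks in the lemma by the smallest gradient norm at their restart points. Suppose that it lies in $[m,2m)$, where $m=2^j\epsilon\le1$. Then $9^lm^2\ge m^{(p+1)/p}$, so the block lowers $f$ by at least $cm^{(p+1)/p}$, by Theorem 1. It also has a restart point with value in $S_m$.

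Select such a point in every second block of this class. The selected values are $cm^{(p+1)/p}$-separated. So the class has at most $Cm^{-\nu/p}$ members.

Each remaining block has gradient norms at least $1$ and lowers $f$ by a constant, so there are at most $C$ of them. Summing over $j\ge0$ proves the lemma. ∎

### A.9 Proof of Theorem 2

Take the least $l\ge0$ with $9^l\ge\epsilon^{-(p-1)/p}$. Epoch $i\ge l$ contains at least $3^{i-l}/(l+1)^2$ disjoint blocks of level $l$. By Lemma 7, it contains a restart point with gradient norm below $\epsilon$ as soon as
$$3^i\ge C\,3^l(l+1)^2\epsilon^{-\nu/p}.$$
Epochs $0,\dots,i$ take $O(3^i)$ steps, and $3^l\le3\epsilon^{-(p-1)/(2p)}$. This gives the first claim.

For the second claim, choose $p$ large in terms of $n$ and $\delta$. Neither the algorithm nor Assumption 2 depends on $p$. ∎

### A.10 Proof of Theorem 3

In this proof constants may also depend on $a$ and $\theta$. Consider a block of level $l$ that starts with gap $\Delta=f-f_\infty<\min\{1,\Delta_*\}$. Either it halves the gap, or Theorem 1 applies with $m=a(\Delta/2)^\theta$. In the second case it lowers $f$ by at least $c\min\{9^l\Delta^{2\theta},\Delta\}$, because $\theta(p+1)/p\le1$.

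Put $\rho=9^{-1/(2\theta-1)}$. We have shown that, for some $c\in(0,1)$, the block multiplies the gap by at most $1-c$, unless $\Delta\le\rho^l$.

Choose $h$ with $(1-c)^{2^h}\le\rho$, and let $\Delta_i$ be the gap after epoch $i$. That epoch contains $2^h$ disjoint blocks of level $i-h$. So for all large $i$,
$$\Delta_i\le\max\{\rho\Delta_{i-1},\ \rho^{i-h}\}.$$
Hence $\Delta_i=O(\rho^i)$, which is the first rate.

The lengths of the runs in epoch $i$ sum to $O(3^i)$, and each run lowers $f$ by at most $\Delta_{i-1}$. Moreover,
$$3^i\sqrt{\Delta_{i-1}}=O\big(3^{-2i(1-\theta)/(2\theta-1)}\big).$$
So for large $i$, Lemma 3(a) applies to every run. It bounds the total distance between consecutive restart points of the epoch by a constant times this quantity. Summing over epochs gives convergence and the second rate.

Finally, a run from $z$ lowers $f$ by at least $\frac\eta2\|\mathrm{grad}f(z)\|^2$. So the limit is critical. ∎

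### A.11 Proof of Theorem 4

Put $m_l=9^{-lp/(p-1)}$, so that $9^lm_l^2=m_l^{(p+1)/p}$. Let $l_1$ be the least level with $m_{l_1}\le\kappa^{-p/(p+\nu-1)}$. Let $l_2$ be the least level with $9^{l_2}\ge\kappa$. Then $1\le l_1\le l_2$.

We claim that, for $l=l_1,\dots,l_2$ in turn, $C\kappa9^{-l}$ blocks of level $l$ bring the gap $f-f^*$ to at most $\kappa m_l^2$.

For $l=l_1$, Lemma 7 gives a restart point with gradient norm below $m_l$ within $Cm_l^{-\nu/p}\le C\kappa9^{-l}$ blocks. The PL inequality then bounds the gap.

For $l>l_1$, the gap starts at no more than $\kappa m_{l-1}^2\le C\kappa m_l^2$. A block that ends with gap above $\kappa m_l^2$ has gradient norm at least $m_l$ at its restart points. By Theorem 1 it lowers $f$ by at least $c\,9^lm_l^2$. This proves the claim. The cost at each level is at most
$$C\kappa3^{-l_1}\le C\kappa^{1-\frac{p-1}{2(p+\nu-1)}}=C\kappa^{\frac12+\frac\nu{2(p+\nu-1)}}.$$

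From then on, the gap satisfies $\Delta\le\kappa m_{l_2}^2\le1$. A block of level $l_2$ either halves it, or has gradient norms at least $m=\sqrt{\Delta/\kappa}\le m_{l_2}$. In the second case it lowers $f$ by at least $c\,9^{l_2}m^2\ge c\Delta$. So $C\log(2/\epsilon)$ further blocks of level $l_2$ suffice.

Epoch $i$ contains all these blocks in the required order once
$$3^i\ge C(l_2+1)^2\Big(\kappa^{\frac12+\frac\nu{2(p+\nu-1)}}+\sqrt\kappa\log\frac2\epsilon\Big).$$
Its other blocks do not increase $f$. ∎

### A.12 Proof of Theorem 5

Lift the iteration to $\mathbb R^n$ and write $f=f_{N,a}$. The linear map $\varphi=(\varphi_1,\dots,\varphi_n)$ has norm at most $N+1$. Hence $|\nabla f|\le CaN$ and $\|\nabla^2f\|\le a(N+1)^2\le1$, so Assumption 2 holds. The function $f$ is convex on $S=\{x:|\varphi(x)|_\infty\le1\}$, and $\varphi(x_0)=(\frac12,0,\dots,0)$.

We prove by induction that
$$|\varphi(x_k)|_\infty\le\tfrac12,\qquad f(x_k)+\tfrac12|v_k|^2\le f(x_0).\tag{13}$$
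Restarts preserve (13). Given (13), we have $|v_k|\le\sqrt a$. So $\varphi(y_k)$ and $\varphi(x_{k+1})$ are within $CN^{-1/2}$ of $\varphi(x_k)$, and $y_k,x_{k+1}\in S$. With $u=\nabla f(y_k)$, smoothness and convexity give
$$f(x_{k+1})\le f(y_k)-\tfrac12|u|^2\le f(x_k)+\beta_k\,u\cdot v_k-\tfrac12|u|^2=f(x_k)+\tfrac12\beta_k^2|v_k|^2-\tfrac12|v_{k+1}|^2.$$
This proves the second part of (13) at $k+1$. The first part follows from $x_{k+1}\in S$ and $f(x_{k+1})\le a(1-\cos\frac12)$.

Let $\xi=(1,N,\dots,N^{n-1})$. Then $\varphi(\xi)=(1,0,\dots,0)$, so $\nabla f\cdot\xi=a\sin\varphi_1$. By induction, with or without restarts,
$$|v_k\cdot\xi|\le ak,\qquad |(x_k-x_0)\cdot\xi|\le ak^2.$$
For gradient descent, the last bound improves to $ak$.

By (13), $x_k-x_0=(\varphi_1(x_k)-\frac12)\xi+e$ with $|e|\le CN^{n-2}$. Therefore, in the stated ranges of $k$,
$$\big|\varphi_1(x_k)-\tfrac12\big|\le\tfrac1{16}+\tfrac CN\le\tfrac18 .$$
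Thus $\varphi_1\in[\frac14,1]$ at both $x_k$ and $y_k$. At these points,
$$|\nabla f|\ge\frac{a\sin\frac14}{|\xi|}\ge\frac a{8N^{n-1}}.$$

The derivatives of $f$ of order $j$ are $O(aN^j)$. For (i), take $a=N^{-(p+1)}$ and $N$ of order $\epsilon^{-1/(p+n)}$.

For (ii), take $a=e^{-N}$. At the end of the stated range, $k^2$ times the smallest gradient norm is at least $cN^{n-1}$, which is unbounded. For gradient descent the same holds with $k$ in place of $k^2$. ∎
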